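# STRONG LIMITS OF HALPERN'S SCHEME FOR ARBITRARY SEQUENCES OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space which is uniformly smooth, or reflexive with a weakly sequentially continuous duality mapping, and let $T_1,T_2,\dots$ be arbitrary nonexpansive self-mappings of a closed convex set $C\subset X$. We study the scheme $x_n=\lambda_ny+(1-\lambda_n)T_nx_{n-1}$, where $\lambda_n\to0$ and $\sum\lambda_n=\infty$, without requiring its limit to be a common fixed point. The scheme converges strongly for every anchor $y$ and every rescaling of the parameters if and only if the products $T_n\cdots T_{m+1}$, timed by the sums $\lambda_{m+1}+\dots+\lambda_n$, approach a nonexpansive semigroup on a sunny nonexpansive retract of $C$ and satisfy the variational inequality of the retraction asymptotically in the mean. The limit is then given by a resolvent. Any two limit maps of the same sequence $\{T_n\}$ are related by a resolvent identity, and for $C=X$ we determine all countable families of limit maps. We also characterize the sequences $\{T_n\}$ for which the two conditions on $\lambda_n$ alone give convergence.

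2020 *Mathematics Subject Classification*: 47H09, 47H06, 47H20, 47J26.

*Key words and phrases*: Halpern iteration, Sunny nonexpansive retraction, Accretive operator, Nonexpansive semigroup, Banach space.

## 1. Introduction

Let $T_1,T_2,\dots$ be nonexpansive self-mappings of a nonempty closed convex subset $C$ of a real Banach space $X$. In 1967 Halpern [10] introduced, for a single mapping in a Hilbert space, the scheme

$$x_n=\lambda_ny+(1-\lambda_n)T_nx_{n-1},\qquad n\ge1.\tag{1}$$

Here $x_0\in C$, and $y\in C$ is called the anchor. He observed that a general convergence theorem requires $\lambda_n\to0$ and $\sum\lambda_n=\infty$. We call a sequence $\lambda=\{\lambda_n\}\subset(0,1)$ with these two properties *admissible*. In 1992 Wittmann [20] obtained convergence in Halpern's setting for admissible sequences of bounded variation. In 2009 Suzuki [19] showed that admissibility alone is not enough.

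A second line of work allows all admissible parameters and restricts the mappings. In 1997 Shimizu and Takahashi [18] took for $T_n$ the Cesàro means of two commuting mappings in a Hilbert space. In 2003 O'Hara, Pillay and Xu [15] isolated the property of these means on which the proof rests. In 2008 Ceng, Cubiotti and Yao gave the following Banach space version.

**Theorem 1.1** [6, Theorem 3.1]. *Let $X$ be reflexive with a weakly sequentially continuous duality mapping, let $\lambda$ be admissible, and let $F:=\bigcap_n Fix(T_n)$ be nonempty. Let $V_1,\dots,V_N:C\to C$ be nonexpansive and such that*

$$\lim_{n\to\infty}\sup_{u\in D}\|T_nu-V_kT_nu\|=0\quad\text{for all }k\text{ and all bounded }D\subset C.\tag{2}$$

*If $P$ is a sunny nonexpansive retraction of $C$ onto $K:=\bigcap_k Fix(V_k)$ and if $Py\in F$, then $x_n\to Py$.*

Other sufficient conditions have been found since. For instance, Aoyama and Toyoda [1] treat strongly nonexpansive sequences in reflexive spaces with a uniformly Gâteaux differentiable norm.

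The assumption $Py\in F$ is absent from the Hilbert space statement reproduced in [6, Theorem 1.1], but it cannot be omitted. Let $C$ be the complex plane, $V_1=I$ and $T_nu=e^{i\lambda_n}u$. Then $Py=y$ and $F=\{0\}$, whereas Lemma 2.4 below gives $x_n\to y/(1-i)$. This suggests the following question.

*If the assumption $Py\in F$ is dropped, when does (1) converge, and what can its limit be?*

Two groups of earlier results are close to this question. For special sequences built from two fixed mappings in a Hilbert space, work on hierarchical fixed point problems [7, 14] shows that the limit can depend on the ratio of two parameter sequences. For a family $W(h)$ of nonexpansive mappings, Brezis and Pazy [5] showed that convergence of the resolvents of $(I-W(h))/h$ implies convergence of the powers $W(t/n)^n$ to a semigroup. Reich [16] proved a converse in reflexive spaces with a uniformly Gâteaux differentiable norm; see also Baillon [2]. These product formulas concern powers of one mapping at a time. In (1) the mapping changes at every step, and the scheme may converge although the operators $(I-T_n)/\lambda_n$ do not (Remark 3.2).

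In this paper no structure is imposed on $\{T_n\}$, and $F$ may be empty. Let $X$ be uniformly smooth, or as in Theorem 1.1. Theorem 3.1 gives a necessary and sufficient condition for convergence with all anchors and all rescalings of a given $\lambda$, and it identifies the limit. When $C=X$, no rescaling is needed. Theorem 3.2 gives a necessary and sufficient condition for convergence with a given anchor and all admissible $\lambda$. This yields the exact replacement for "$Py\in F$". Theorem 4.1 shows that the limits produced by any two parameter sequences are tied together by a resolvent identity, provided both give convergence for all anchors. Theorem 4.2 shows, for $C=X$ and countably many limit maps, that this identity and firm nonexpansiveness are the only restrictions.

Several tools come from semigroup theory. The operator $A_\lambda$ below is modelled on the limits of graphs used by Kurtz [12], and Lemma 2.5(i) on Bénilan's integral inequalities [4]. Condition [S1] is akin to the asymptotic pseudotrajectories of Benaïm and Hirsch [3]. In the proof of Theorem 3.1, Step 1 uses Kobayashi's induction [11] and Step 5 adapts Reich's minimization argument [16].

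## 2. Preliminaries

Throughout, $C$ and $\{T_n\}$ are as in the Introduction. We put

$$T_{n,m}=T_nT_{n-1}\cdots T_{m+1},\qquad T_{m,m}=I,\qquad t_n=\lambda_1+\dots+\lambda_n,\qquad t_0=0.$$

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The symbol $\lim_{\mathcal U}$ denotes the limit along a fixed free ultrafilter on the positive integers. For the standard facts recalled next, see [6, 8].

The space $X$ is smooth exactly when its normalized duality mapping $J$ is single-valued. Then $J$ is norm-to-weak\* continuous, and

$$\tfrac12\|a+b\|^2\le\tfrac12\|a\|^2+\langle b,J(a+b)\rangle,\qquad a,b\in X.\tag{3}$$

The norm is uniformly Gâteaux differentiable exactly when $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets. We call this property (UG). The space has a weakly sequentially continuous duality mapping if, for some gauge $\varphi$, the mapping $J_\varphi(u)=\varphi(\|u\|)J(u)/\|u\|$, with $J_\varphi(0)=0$, is single-valued and weak-to-weak\* sequentially continuous. In such a space $I-V$ is demiclosed at zero for every nonexpansive $V:C\to C$.

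Let $X$ be smooth. A retraction $R$ of $C$ onto $E$ is sunny and nonexpansive if and only if

$$\langle y-Ry,J(c-Ry)\rangle\le0,\qquad y\in C,\ c\in E.\tag{4}$$

A mapping $Q:C\to C$ is *firmly nonexpansive* if $\|Qy-Qy'\|^2\le\langle y-y',J(Qy-Qy')\rangle$ for all $y,y'\in C$. By (4), a firmly nonexpansive retraction is sunny.

A set $A\subset X\times X$ is *accretive* if $\langle v-v',J(z-z')\rangle\ge0$ for all $(z,v),(z',v')\in A$. Its resolvents $(I+rA)^{-1}$, $r>0$, are then single-valued and nonexpansive on their domains. In particular,

$$\|(I+rA)^{-1}y-u\|\le\|y-u-rv\|,\qquad (u,v)\in A.\tag{5}$$

If $I+A$ is surjective, so is every $I+rA$.

A *nonexpansive semigroup* on $E$ is a family $\{S(t)\}_{t\ge0}$ of nonexpansive self-mappings of $E$ with $S(0)=I$, $S(t+s)=S(t)S(s)$ and continuous orbits. Suppose that $A$ is accretive and that $\overline{\operatorname{dom}A}$ lies in the range of every $I+rA$. By the Crandall–Liggett theorem [9], the formula $S(t)u=\lim_j(I+\frac tjA)^{-j}u$ defines a nonexpansive semigroup on $\overline{\operatorname{dom}A}$, said to be generated by $-A$.

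**Lemma 2.1.** *Let $X$ be uniformly smooth, or reflexive with a weakly sequentially continuous duality mapping.*

(i) *$X$ is reflexive and has* (UG).

(ii) *If $u_j\rightharpoonup0$ and $\|u_i-u_j\|\le\|u_j\|$ whenever $i>j$, then $u_j\to0$.*

(iii) *If $V:C\to C$ is nonexpansive and has a fixed point, there is a sunny nonexpansive retraction $R$ of $C$ onto $Fix(V)$. For $y\in C$, the solutions of $y_s=sy+(1-s)Vy_s$ converge strongly to $Ry$ as $s\downarrow0$.*

*Proof.* For (iii) see [17] and [21, Theorem 3.1]. Part (i) is classical for uniformly smooth spaces. In the other case,

$$u_j\rightharpoonup u,\quad\|u_j\|\to\rho\quad\Longrightarrow\quad J(u_j)\rightharpoonup\frac{\rho}{\varphi(\rho)}J_\varphi(u),\tag{6}$$

where the limit is read as $0$ if $\rho=0$. Passing to subsequences, we see that $J(u_j)-J(u_j')\rightharpoonup0$ for all bounded sequences with $u_j-u_j'\to0$. This is (UG).

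If (ii) fails, we may assume that $\|u_j\|\to\rho>0$. Suppose that $J_\varphi$ is weakly sequentially continuous, and put $\Phi(t)=\int_0^t\varphi$. As in [13],

$$\Phi(\|u_i-u_j\|)=\Phi(\|u_i\|)-\int_0^1\langle u_j,J_\varphi(u_i-su_j)\rangle\,ds\ \longrightarrow\ \Phi(\rho)+\Phi(\|u_j\|)$$

as $i\to\infty$, contrary to the hypothesis.

Suppose instead that $X$ is uniformly smooth. We may assume that $J(u_j)$ converges weakly. We can then choose $i=i(j)>j$ so that $\langle u_i,J(u_j)\rangle\to0$ and $\langle u_j,J(u_i)\rangle\to0$. Thus $\langle u_i-u_j,J(u_i)-J(u_j)\rangle\to2\rho^2$, which forces $\|J(u_i)-J(u_j)\|\to2\rho$. Since $X^*$ is uniformly convex, $J(u_i)+J(u_j)\to0$. But $\langle u_j,J(u_i)+J(u_j)\rangle\to\rho^2$, a contradiction. ∎

**Lemma 2.2** (see [6, Lemma 2.5]). *If $\lambda$ is admissible and $0\le a_n\le(1-\lambda_n)a_{n-1}+o(\lambda_n)$, then $a_n\to0$.*

Consequently, if points $z_n\in C$ satisfy (1) for large $n$ with an error $o(\lambda_n)$, then $x_n-z_n\to0$. In particular, neither the starting point nor the starting index affects convergence or the limit. If (1) converges strongly for every anchor $y\in C$, we denote the limit by $Q_\lambda y$ and call $Q_\lambda$ a *limit map* of $\{T_n\}$.

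**Lemma 2.3.** *Let $G\ge0$ be bounded and measurable on $(0,\infty)$, and let $\eta\ge0$. Suppose that*

$$G(b)-G(a)+\int_a^bG\le\eta+o(1)$$

*as $a\to\infty$, uniformly for $a\le b\le a+1$. Then $\limsup_{t\to\infty}G(t)\le2\eta$.*

*Proof.* The hypothesis on $[t,a+1]$ gives $G(t)\ge G(a+1)-\eta-o(1)$ for $t\in[a,a+1]$. The hypothesis on $[a,a+1]$ then gives $2G(a+1)\le G(a)+2\eta+o(1)$. Take upper limits. ∎

For admissible $\lambda$, let $A_\lambda$ be the set of pairs $(z,v)\in C\times X$ for which there are $z_n\in C$ with

$$z_n\to z,\qquad v_n:=\frac{z_n-T_nz_{n-1}}{\lambda_n}\to v.\tag{7}$$

**Lemma 2.4.** *Let $\lambda$ and $\mu$ be admissible.*

(i) *The iterates (1) converge strongly to $z$ if and only if $(z,y-z)\in A_\lambda$.*

(ii) *If $\mu_n/\lambda_n\to1/r$, where $0<r<\infty$, then $A_\mu=rA_\lambda$.*

(iii) *Let $X$ be smooth and let $\theta$ be a finite cluster point of $(\mu_1+\dots+\mu_n)/t_n$. Then*

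$$\langle v-\theta v',J(z-z')\rangle\ge0,\qquad (z,v)\in A_\lambda,\ (z',v')\in A_\mu.$$

*In particular, $A_\lambda$ is accretive and every limit map is firmly nonexpansive.*

*Proof.* Scheme (1) can be written as

$$x_n-T_nx_{n-1}=\frac{\lambda_n}{1-\lambda_n}(y-x_n),\tag{8}$$

which gives one half of (i). Conversely, if (7) holds with $v=y-z$, then $T_nz_{n-1}\to z$ and

$$z_n-\lambda_ny-(1-\lambda_n)T_nz_{n-1}=\lambda_n(v_n-y+T_nz_{n-1})=o(\lambda_n).$$

Hence $x_n\to z$. Part (ii) is immediate from (7).

For (iii), take sequences as in (7) for both pairs, and put $d_k=z_k-z_k'$. By (3) and nonexpansiveness,

$$\tfrac12\|d_k\|^2\le\tfrac12\|d_{k-1}\|^2+\lambda_k\langle v_k,J(d_k)\rangle-\mu_k\langle v_k',J(d_k)\rangle.$$

The two pairings tend to $\langle v,J(z-z')\rangle$ and $\langle v',J(z-z')\rangle$. Sum over $k\le n$, divide by $t_n$, and pass to a subsequence defining $\theta$. The last assertion follows by taking $\mu=\lambda$ and using (i). ∎

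For $z\in C$, $v\in X$, a nonempty bounded set $D\subset C$ and $L>0$, put

$$\sigma(z,v;D,L)=\limsup_{m\to\infty}\ \sup\Big\{\sum_{k=m+1}^n\lambda_k\langle v,J(T_{k,m}u-z)\rangle:\ u\in D,\ 0\le t_n-t_m\le L\Big\}.$$

We call $v$ an *asymptotic normal* at $z$ if $\sigma(z,v;D,L)\le0$ for all $D$ and $L$. For $z=Ry$ and $v=y-Ry$, this says that late products satisfy (4) in the mean.

For $t>0$, let $n(t)$ be the index with $t_{n(t)-1}<t\le t_{n(t)}$, and put $x(t)=x_{n(t)}$. If $\{f_k\}$ is a bounded real sequence, then

$$\sum_{k=n(a)+1}^{n(b)}\lambda_kf_k=\int_a^bf_{n(t)}\,dt+o(1)\tag{9}$$

as $a\to\infty$, uniformly for $a\le b\le a+1$. The same holds with $\lambda_k/(1-\lambda_k)$ in place of $\lambda_k$.

**Lemma 2.5.** *Let $X$ have* (UG).

(i) *If $(z,v)\in A_\lambda$, then the points $T_{n,m}u$ with $u\in D$ and $0\le t_n-t_m\le L$ form a bounded set, and*

$$\sigma(z,v;D,L)\le\tfrac12\sup_{u\in D}\|u-z\|^2.$$

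(ii) *Suppose that $v$ is an asymptotic normal at $z$ and that the iterates (1) are bounded. Then $\int_a^b\langle v,J(x(t)-z)\rangle\,dt\le o(1)$ as $a\to\infty$, uniformly for $a\le b\le a+1$.*

*Proof.* (i) Take $z_k,v_k$ from (7), and put $\xi_k=T_{k,m}u$. Then

$$\xi_k-z_k=(T_k\xi_{k-1}-T_kz_{k-1})-\lambda_kv_k.$$

The triangle inequality gives boundedness, and (3) gives

$$\lambda_k\langle v_k,J(\xi_k-z_k)\rangle\le\tfrac12\|\xi_{k-1}-z_{k-1}\|^2-\tfrac12\|\xi_k-z_k\|^2.$$

Sum over $m<k\le n$. By (UG), replacing $z_k,v_k$ by $z,v$ costs $o(1)$, uniformly in $u$ and $n$.

(ii) By (8), there is $M$ with $\|x_k-T_{k,m}x_m\|\le M(t_k-t_m)$ for $k\ge m$. Let $\varepsilon>0$. By (UG), there is an integer $d\geq1$ such that

$$\langle v,J(x_k-z)\rangle\le\langle v,J(T_{k,m}x_m-z)\rangle+\varepsilon\quad\text{whenever }0\le t_k-t_m\le2/d.$$

Divide $[a,b]$ into $d$ equal intervals. On each, use (9), this inequality, and the definition of an asymptotic normal with $D=\{x_m:m\geq0\}$. The total integral is at most $\varepsilon+o(1)$. ∎

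Finally, let $X$ have (UG) and fix an anchor $y$. Put

$$H(u,c)=\langle y-u,J(u-c)\rangle=\langle y-c,J(u-c)\rangle-\|u-c\|^2.$$

The second expression shows that $H(u,\cdot)$ is continuous at each point, uniformly for $u$ in bounded sets. From (3) and (8) we obtain, for $c\in C$ and $m\le n$,

$$\tfrac12\|x_n-T_{n,m}c\|^2\le\tfrac12\|x_m-c\|^2+\sum_{k=m+1}^n\frac{\lambda_k}{1-\lambda_k}H(x_k,T_{k,m}c).\tag{10}$$

## 3. Exact Conditions on the Mappings for Strong Convergence

We first fix the parameters up to scale and let the anchor vary.

**Theorem 3.1.** *Let $X$ be uniformly smooth, or reflexive with a weakly sequentially continuous duality mapping. Let $T_n:C\to C$ be nonexpansive and let $\lambda$ be admissible. The following are equivalent.*

(a) *Scheme (1) converges strongly for every anchor in $C$ and every admissible parameter sequence $\mu$ such that $\mu_n/\lambda_n$ has a limit in $(0,\infty)$.*

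(b) *There are a sunny nonexpansive retraction $R$ of $C$ onto a set $E$ and a nonexpansive semigroup $S$ on $E$ with the following two properties.*

[S1] *For all $u\in E$ and $L>0$,*

$$\lim_{m\to\infty}\ \sup_{0\le t_n-t_m\le L}\|T_{n,m}u-S(t_n-t_m)u\|=0.$$

[S2] *For all $y\in C$, the vector $y-Ry$ is an asymptotic normal at $Ry$.*

*In this case $E=\overline{\operatorname{dom}A_\lambda}$, the semigroup $S$ is generated by $-A_\lambda$, and*

$$Q_\lambda y=(I+A_\lambda)^{-1}y=\lim_{h\downarrow0}z_h,\qquad\text{where }z_h=R\big(hy+(1-h)S(h)z_h\big).\tag{11}$$

*Moreover, $Q_\lambda=R$ if and only if every $S(t)$ is the identity. If $C=X$, it suffices to require* (a) *for $\mu=\lambda$.*

*Proof.* Write $A=A_\lambda$ and $W_r=(I+rA)^{-1}$. By Lemma 2.4, $A$ is accretive, and (a) says that $C$ lies in the range of $I+rA$ for every $r>0$. The limit map for $\mu_n\sim\lambda_n/r$ is then $W_r$. This proves the assertion about $C=X$ and the first equality in (11).

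In Steps 1–3 we assume (a). We put $E=\overline{\operatorname{dom}A}$ and let $S$ be the semigroup generated by $-A$.

**Step 1.** *Condition* [S1] *holds.*

By density and continuity of the orbits of $S$, it suffices to prove that $T_{n,m}u\to S(t)u$ whenever $(u,v)\in A$, $m\to\infty$ and $t_n-t_m\to t$.

Fix $r>0$ and an integer $j\ge0$. Put $u_i=W_r^iu$ and $\mu_n=\lambda_n/(r+\lambda_n)$. By (5), $\|u_i-u\|\le ir\|v\|$. Let $\{z_n^0\}$ be a sequence as in (7) for $(u,v)$. For $1\le i\le j$, define

$$z_0^i=u,\qquad z_n^i=\mu_nz_n^{i-1}+(1-\mu_n)T_nz_{n-1}^i.$$

By induction on $i$, this is scheme (1) with parameters $\mu$, anchor $u_{i-1}$ and error $o(\mu_n)$, so that $z_n^i\to u_i$.

Let $M>\|v\|$ and $\varepsilon>0$. Take $m$ so large that $\|v_n\|\le M$ and $\|z_n^i-u_i\|\le\varepsilon$ for all $n\ge m$ and $i\le j$. The numbers $a_{i,n}=\|z_n^i-T_{n,m}u\|$ satisfy

$$a_{0,n}\le\varepsilon+M(t_n-t_m),\qquad a_{i,m}\le\varepsilon+Mir,$$

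$$a_{i,n}\le\mu_na_{i-1,n}+(1-\mu_n)a_{i,n-1}\qquad(i\ge1,\ n>m).$$

Put

$$b_{i,n}=(t_n-t_m-ir)^2+ir^2+\sum_{k=m+1}^n\lambda_k^2.$$

With $\Delta=t_n-t_m-ir$, we have $b_{i-1,n}=b_{i,n}+2r\Delta$ and $b_{i,n-1}=b_{i,n}-2\lambda_n\Delta$. Since $\mu_nr=(1-\mu_n)\lambda_n$, it follows that $b_{i,n}=\mu_nb_{i-1,n}+(1-\mu_n)b_{i,n-1}$. Induction and concavity of the square root give $a_{i,n}\le\varepsilon+M\sqrt{b_{i,n}}$. Therefore

$$\|T_{n,m}u-W_r^ju\|\le2\varepsilon+M\sqrt{b_{j,n}}.$$

If $t=0$, take $j=0$. If $t>0$, take $j\ge1$ and $r=t/j$. Then $\limsup\|T_{n,m}u-W_{t/j}^ju\|\le Mt/\sqrt j$, and we let $j\to\infty$.

**Step 2.** *The set $E$ is a sunny nonexpansive retract of $C$.*

For $c\in C$, the sequence $\{W_{1/j}c\}$ is bounded by (5). Let $Vc$ be its weak limit along $\mathcal U$. Then $V:C\to C$ is nonexpansive. By (5) it fixes $\operatorname{dom}A$, and hence $E$.

Conversely, let $Vc=c$. Bounded subsets of separable reflexive spaces are weakly metrizable, so $W_{r_j}c\rightharpoonup c$ for some $r_j\downarrow0$. For $r<s$, inequality (5), applied to the pair $(W_sc,(c-W_sc)/s)$, gives

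$$\|W_rc-W_sc\|\le\|c-W_sc\|.$$

By Lemma 2.1(ii), $W_{r_j}c\to c$, and so $c\in E$. Thus $E=Fix(V)$, and Lemma 2.1(iii) provides $R$.

**Step 3.** *Condition* [S2] *holds.*

Take $m_i\to\infty$, indices $n_i$ with $0\le t_{n_i}-t_{m_i}\le L$, and a bounded sequence $\{u_i\}\subset C$. The points $\xi_k^i=T_{k,m_i}u_i$, $m_i<k\le n_i$, form a bounded set by Lemma 2.5(i). Define

$$\tau(c)=\lim_{\mathcal U}\sum_{k=m_i+1}^{n_i}\frac{\lambda_k}2\|\xi_k^i-c\|^2,\qquad\Gamma(c)=\text{weak*-}\lim_{\mathcal U}\sum_{k=m_i+1}^{n_i}\lambda_kJ(\xi_k^i-c).$$

It suffices to show that $\langle y-Ry,\Gamma(Ry)\rangle\le0$.

The function $\tau$ is convex and continuous. The mapping $\Gamma$ is bounded on bounded sets, and it is norm-to-weak\* continuous by (UG). By (3),

$$\tau(c)\le\tau(c')+\langle c'-c,\Gamma(c)\rangle.\tag{12}$$

Lemma 2.5(i), applied to $(W_rc,(c-W_rc)/r)\in A$, gives $\langle c-W_rc,\Gamma(W_rc)\rangle\le O(r)$ as $r\downarrow0$. Hence $\tau(W_rc)\le\tau(c)+O(r)$. By weak lower semicontinuity, $\tau(Vc)\le\tau(c)$ for all $c\in C$.

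Now let $y_s=sy+(1-s)Vy_s$. By (12),

$$0\le\tau(y_s)-\tau(Vy_s)\le\langle Vy_s-y_s,\Gamma(y_s)\rangle=-\frac s{1-s}\langle y-y_s,\Gamma(y_s)\rangle.$$

Since $y_s\to Ry$, the required inequality follows. Thus (a) implies (b).

In Steps 4–6 we assume (b). By [S1], the points $T_{n,m}u$ form a bounded set when $u$ and $t_n-t_m$ are bounded and $m$ is large. Therefore, if $\mu_n/\lambda_n\to1/r$, then (b) also holds for $\mu$, with the same $R$ and the semigroup $S(rt)$. So it is enough to prove convergence for $\lambda$ itself. Fix $y\in C$.

**Step 4.** *The sequence $\{x_n\}$ is bounded.*

Fix $u\in E$. There is $M$ such that $\zeta_k=T_{k,m}u$ lies within distance $M$ of both $u$ and $y$ whenever $m$ is large and $0\le t_k-t_m\le2$. In this range,

$$\|x_k-\zeta_k\|\le\lambda_kM+(1-\lambda_k)\|x_{k-1}-\zeta_{k-1}\|,$$

and hence $\|x_k-u\|\le e^{-(t_k-t_m)}\|x_m-u\|+2M$. Apply this on consecutive blocks of indices on which the sum of the parameters lies in $[1,2]$.

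**Step 5.** *Every sequence $h_j\to0$ in $(0,1)$ has a subsequence along which $z_{h_j}$ converges strongly to a point of $E$.*

The point $z_h$ in (11) exists and is unique, by the contraction principle on the closed set $E$. Put $w_h=hy+(1-h)S(h)z_h$, so that $z_h=Rw_h$. For $c\in E$, inequality (4) gives

$$\langle h(y-z_h)+(1-h)(S(h)z_h-z_h),\,J(z_h-S(h)c)\rangle\ge0.$$

By (3) and nonexpansiveness,

$$\langle S(h)z_h-z_h,J(z_h-S(h)c)\rangle\le\tfrac12\|z_h-c\|^2-\tfrac12\|z_h-S(h)c\|^2.$$

Combine these inequalities and sum along the orbit of $c$. For every $i\ge1$ we obtain

$$\tfrac12\|z_h-S(ih)c\|^2-\tfrac12\|z_h-c\|^2\le\frac h{1-h}\sum_{l=1}^iH(z_h,S(lh)c).\tag{13}$$

First fix $c$ and take $i=\lceil1/h\rceil$. For a constant $M$ independent of $h$, the left side is at least $-M(1+\|z_h\|)$. Each term of the sum is at most $-\|z_h\|^2+M(1+\|z_h\|)$. Hence $\{z_h\}$ is bounded.

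The function $\psi(c)=\lim_{\mathcal U}\frac12\|z_{h_j}-c\|^2$ is convex, continuous and coercive, so it attains its minimum on $C$. Since $z_h\in E$, we have $\psi(Rc)\le\psi(c)$. Thus there is a minimizer $z\in E$. For $0<s<1$, inequality (3) gives

$$0\le\psi(z+s(y-z))-\psi(z)\le-s\lim_{\mathcal U}\langle y-z,J(z_{h_j}-z-s(y-z))\rangle.$$

Divide by $s$ and let $s\downarrow0$. By (UG), $\lim_{\mathcal U}\langle y-z,J(z_{h_j}-z)\rangle\le0$, that is,

$$\lim_{\mathcal U}H(z_{h_j},z)\le-2\psi(z).$$

Now use (13) with $c=z$, $h=h_j$ and $i=\lceil t/h_j\rceil$, and pass to the limit along $\mathcal U$. By the continuity property of $H$,

$$0\le\psi(S(t)z)-\psi(z)\le-2t\psi(z)+o(t)\qquad(t\downarrow0).$$

Hence $\psi(z)=0$, which proves the claim.

**Step 6.** *If $h_j\to0$ and $z_{h_j}\to z$, then $x_n\to z$.*

The iterates need not vary slowly, so we compare them with a short orbit of $S$ and average over its starting time. Consider the bounded functions

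$$g(t)=\tfrac12\|x(t)-z\|^2,\qquad p(t)=\langle y-z,J(x(t)-z)\rangle.$$

Let $\eta>0$. By (UG), there is $\delta>0$ such that, for all $t$ and all $c,c'$ within distance $2\delta$ of $z$,

$$|\langle y-c',J(x(t)-c)\rangle-p(t)|\le\eta,\qquad\big|\|x(t)-c\|^2-2g(t)\big|\le\eta.\tag{14}$$

In particular, $H(x(t),c)\le p(t)-2g(t)+2\eta$ for these $c$. Fix $h=h_j$ so small that $h\sup|p|\le\eta$ and $\|S(s)z_h-z\|\le\delta$ for $0\le s\le h$. Put

$$g_h(t)=\tfrac12\|x(t)-z_h\|^2,\qquad q(t)=\langle w_h-z_h,J(x(t)-z_h)\rangle.$$

Let $m=n(t)$ and $n=n(t+h)$. By [S1], for large $t$ the points $T_{k,m}z_h$, $m\le k\le n$, lie within distance $2\delta$ of $z$. Also $T_{n,m}z_h\to S(h)z_h$ as $t\to\infty$. Hence (9) and (10) give

$$\tfrac12\|x(t+h)-S(h)z_h\|^2\le g_h(t)+\int_t^{t+h}(p-2g)+2h\eta+o(1).$$

Since $S(h)z_h-z_h=(w_h-z_h)-h(y-S(h)z_h)$, inequalities (3) and (14) give

$$g_h(t+h)\le\tfrac12\|x(t+h)-S(h)z_h\|^2+q(t+h)-hp(t+h)+h\eta.$$

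Together these yield

$$g_h(t+h)-g_h(t)+2\int_t^{t+h}g\ \le\ \int_0^h\big(p(t+s)-p(t+h)\big)\,ds+q(t+h)+3h\eta+o(1).$$

Integrate over $t\in[a,b]$, where $a\le b\le a+1$, and divide by $h$. The terms containing $p$ contribute at most

$$\frac1h\int_0^h2(h-s)\sup|p|\,ds=h\sup|p|\le\eta.$$

The term containing $q$ contributes at most $o(1)$, by [S2] for the point $w_h$ and Lemma 2.5(ii). Put $G(t)=h^{-1}\int_t^{t+h}g$. Since $|g_h-g|\le\eta/2$, we arrive at

$$G(b)-G(a)+2\int_a^bG\le5\eta+o(1).$$

By Lemma 2.3, $\limsup G\le10\eta$.

Finally, let $t\in[a,a+h]$. Apply (10) with $c=z_h$, $m=n(t)$ and $n=n(a+h)$. By (9) and (14),

$$g(a+h)\le g(t)+\eta+h(\sup|p|+2\eta)+o(1)\le g(t)+4\eta+o(1),$$

uniformly in $t$. Averaging over $t$ gives $\limsup g\le14\eta$. As $\eta$ was arbitrary, $x_n\to z$.

This proves (a). By Step 5 it also proves the second equality in (11).

**Step 7.** *The remaining assertions hold.*

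Let $E,R,S$ satisfy (b), and let $E',R',S'$ be the objects constructed in Steps 1–3. Steps 5 and 6, applied to the rescaled parameters, show that $W_r(C)\subset E$ for all $r$. Since $W_ru\to u$ as $r\downarrow0$ for $u\in\operatorname{dom}A$, we have $E'\subset E$.

Suppose that $u\in E$ and $u\ne R'u$. By [S1], the points $T_{k,m}u$ with $t_k-t_m\le L$ are as close to $u$ as we wish when $L$ is small and $m$ is large. For small $L$, therefore,

$$\sigma(R'u,u-R'u;\{u\},L)\ge\tfrac L2\|u-R'u\|^2>0,$$

contrary to Step 3. Thus $E=E'$, and $S=S'$ by [S1].

If every $S(t)$ is the identity, then $z_h=Ry$ because $R$ is sunny. Hence $Q_\lambda=R$. Conversely, if $Q_\lambda=R$, then $(u,0)\in A$ for all $u\in E$. Hence $W_ru=u$ for all $r$, and $S(t)u=u$. ∎

**Remark 3.1.** Steps 4–6 use only reflexivity and (UG), so (b) implies (a) in every space with these two properties.

Condition [S2] cannot be omitted. Take $T_n=-I$ on $\mathbb R$ and $y=1$. Let $\lambda_n=1/n$ for even $n$ and $\lambda_n=2^{-n}$ for odd $n$. Then [S1] holds on $E=\{0\}$, but $x_{2k}\to1$ and $x_{2k+1}\to-1$; compare [19].

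We next fix the anchor and allow all admissible parameters. Put

$$F_\infty=\Big\{z\in C:\ \lim_{m\to\infty}\sup_{n\ge m}\|T_{n,m}z-z\|=0\Big\}.$$

This set contains $F$ and does not depend on the parameters.

**Theorem 3.2.** *Let $X$ have a uniformly Gâteaux differentiable norm, let $T_n:C\to C$ be nonexpansive, and let $y\in C$. The following are equivalent.*

(a) *Scheme (1) with anchor $y$ converges strongly for every admissible $\lambda$.*

(b) *There is $z\in F_\infty$ with the following property. For each $\varepsilon>0$ and each bounded $D\subset C$ there is $n_0$ such that*

$$\#\{n>m:\langle y-z,J(T_{n,m}u-z)\rangle>\varepsilon\}\le n_0\qquad\text{for all }m\ge n_0,\ u\in D.\tag{15}$$

*The limit is then $z$ for every admissible $\lambda$. If* (a) *holds for every anchor, the limit map is a sunny nonexpansive retraction of $C$ onto $F_\infty$.*

*Proof.* We assume (a) in Steps 1–3.

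**Step 1.** *The limit $z$ does not depend on $\lambda$.*

Suppose that $\lambda$ and $\mu$ give different limits $z$ and $z'$. Use $\lambda$ and $\mu$ on alternate blocks of indices. End each block only when its parameters have sum at least $1$ and the iterate is within $\|z-z'\|/3$ of the corresponding limit. This is possible because the limits do not depend on the starting point or index. The resulting parameters are admissible and the iterates diverge, contrary to (a).

**Step 2.** *The point $z$ lies in $F_\infty$.*

Otherwise there are $\varepsilon>0$ and $1\le m_1<n_1<m_2<\cdots$ with $\|T_{n_j,m_j}z-z\|\ge\varepsilon$. Put $\lambda_{m_j}=1/(j+1)$, and $\lambda_k=2^{-k}$ for all other $k$. This sequence is admissible, and $t_{n_j}-t_{m_j}\to0$. Since $x_n\to z$, equation (8) gives a constant $M$ such that

$$\|x_{n_j}-T_{n_j,m_j}z\|\le\|x_{m_j}-z\|+M(t_{n_j}-t_{m_j})\to0.$$

Hence $T_{n_j,m_j}z\to z$, a contradiction.

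**Step 3.** *Condition (15) holds.*

Suppose that it fails for $\varepsilon$ and $D$. Choose an integer $L$ with $L\varepsilon>\frac12\sup_{u\in D}\|u-z\|^2$. There are indices $m_1<n_1<m_2<\cdots$, points $u_j\in D$ and sets $N_j\subset(m_j,n_j]$ of $L(j+1)$ integers such that

$$\langle y-z,J(T_{k,m_j}u_j-z)\rangle>\varepsilon,\qquad k\in N_j.$$

Put $\lambda_k=1/(j+1)$ on $N_j$, and $\lambda_k=2^{-k}$ elsewhere. This sequence is admissible, so $(z,y-z)\in A_\lambda$. We have $t_{n_j}-t_{m_j}\le L+1$, and the indices of $(m_j,n_j]$ outside $N_j$ have total weight $o(1)$. Hence $\sigma(z,y-z;D,L+1)\ge L\varepsilon$, contrary to Lemma 2.5(i).

**Step 4.** *Condition* (b) *implies that $x_n\to z$ for every admissible $\lambda$.*

Since $z\in F_\infty$, the points $T_{n,m}u$, for $u\in D$, large $m$ and all $n\ge m$, form a bounded set. Fix a large $m$ and put $\zeta_n=T_{n,m}z$. The inequality

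$$\|x_n-\zeta_n\|\le\lambda_n\|y-\zeta_n\|+(1-\lambda_n)\|x_{n-1}-\zeta_{n-1}\|$$

shows that $\{x_n\}$ is bounded.

The exceptional indices in (15) have total weight at most $n_0\sup_{k>m}\lambda_k$, which tends to $0$ as $m\to\infty$. Hence $y-z$ is an asymptotic normal at $z$. Define $g$ and $p$ as in Step 6 of the preceding proof. By (9), (10) with $c=z$, and Lemma 2.5(ii),

$$g(b)-g(a)+2\int_a^bg\le\int_a^bp+o(1)\le o(1),$$

uniformly for $a\le b\le a+1$. Lemma 2.3 gives $x_n\to z$.

**Step 5.** *The last assertion holds.*

If $y\in F_\infty$, then (b) holds trivially with $z=y$. So the limit map is a retraction onto $F_\infty$. It is firmly nonexpansive by Lemma 2.4, and therefore sunny and nonexpansive. ∎

We now return to the setting of Theorem 1.1.

**Corollary 3.1.** *Let $X$ be reflexive with a weakly sequentially continuous duality mapping. Let $V_1,\dots,V_N:C\to C$ be nonexpansive and satisfy (2), and let $K=\bigcap_kFix(V_k)$ be nonempty. The set $F$ may be empty.*

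(i) *Let $P$ be a sunny nonexpansive retraction of $C$ onto $K$, and let $y\in C$. Then $x_n\to Py$ for every admissible $\lambda$ if and only if $Py\in F_\infty$.*

(ii) *Let $\lambda$ be admissible, and suppose that* [S1] *holds for a nonexpansive semigroup on $K$. Then such a retraction $P$ exists, and for every anchor the iterates converge strongly to the point (11) with $R=P$.*

*Proof.* By (2) and demiclosedness, every weak cluster point of $\{T_{n_i}u_i\}$ lies in $K$ whenever $n_i\to\infty$ and $\{u_i\}$ and $\{T_{n_i}u_i\}$ are bounded. If $P$ exists, then (4) and (6) give, for all such sequences,

$$\limsup_{i\to\infty}\langle y-Py,J(T_{n_i}u_i-Py)\rangle\le0.\tag{16}$$

This is the argument of Step 5 in the proof of [6, Theorem 3.1].

(i) Necessity follows from Theorem 3.2. If $Py\in F_\infty$, late products are uniformly bounded on bounded sets. Since $T_{n,m}u=T_n(T_{n-1,m}u)$, inequality (16) shows that the set in (15), with $z=Py$, is empty for large $m$. So Theorem 3.2 applies.

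(ii) By [S1], $T_nu\to u$ for $u\in K$. Hence the pointwise weak limit of $T_n$ along $\mathcal U$ exists on $C$ and is a nonexpansive retraction onto $K$. Lemma 2.1(iii) provides $P$. Now (16), with the boundedness supplied by [S1], gives [S2]. So Theorem 3.1 applies. ∎

**Remark 3.2.** On $\mathbb R$, let $T_nu=u+(-1)^n/\sqrt n$. Then $F=\emptyset$ and $F_\infty=\mathbb R$, so $x_n\to y$ for every admissible $\lambda$. Yet $\sum_n|T_nu-u|=\infty$, and for $\lambda_n=1/(n+1)$ the quotients $(u-T_nu)/\lambda_n$ oscillate unboundedly.

## 4. Strong Limits Obtained by Varying the Parameters

We now keep $\{T_n\}$ fixed and compare its limit maps. No relation between the two parameter sequences is assumed.

**Theorem 4.1.** *Let $X$ be smooth and let $T_n:C\to C$ be nonexpansive. Let $\lambda$ and $\mu$ be admissible sequences for which the limit maps $Q_\lambda$ and $Q_\mu$ exist, and put*

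$$\theta_n=\frac{\mu_1+\dots+\mu_n}{\lambda_1+\dots+\lambda_n}.$$

(i) *For every cluster point $\theta\in[0,1]$ of $\{\theta_n\}$,*

$$Q_\mu=Q_\lambda\big(\theta I+(1-\theta)Q_\mu\big).\tag{17}$$

*Such a cluster point exists after interchanging $\lambda$ and $\mu$ if necessary.*

(ii) *If $\theta_n\to1$, then $Q_\lambda=Q_\mu$. If $Q_\lambda=Q_\mu$, then either $\theta_n\to1$ or $Q_\lambda$ is a sunny nonexpansive retraction.*

*Proof.* (i) Let $y'\in C$, and put

$$z'=Q_\mu y',\qquad y=\theta y'+(1-\theta)z',\qquad z=Q_\lambda y.$$

Then $(z,y-z)\in A_\lambda$, $(z',y'-z')\in A_\mu$ and $(y-z)-\theta(y'-z')=z'-z$. Lemma 2.4(iii) gives $-\|z-z'\|^2\ge0$, which is (17).

(ii) The first statement is (17) with $\theta=1$. Suppose that $Q_\lambda=Q_\mu=Q$ and $\theta_n\not\to1$. Then $\{\theta_n\}$ or $\{1/\theta_n\}$ has a cluster point $\theta\in[0,1)$. For $z=Qy$, repeated use of (17) gives $Q(z+\theta^k(y-z))=z$ for all $k\ge1$. Hence $Qz=z$. So $Q$ is a firmly nonexpansive retraction, and it is therefore sunny. ∎

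For $\theta>0$, equation (17) determines $Q_\mu$ from $Q_\lambda$, by the contraction principle. For $\theta=0$, it says that $Q_\mu$ takes its values in $Fix(Q_\lambda)$.

**Remark 4.1.** Theorem 4.1 fails in every Banach space that is not smooth. Let $f_0\ne f_1$ be norming functionals of a unit vector $e$. Put $T_nu=f_0(u)e$ for even $n$ and $T_nu=f_1(u)e$ for odd $n$. Let $\lambda_n=1/(n+1)$ for odd $n$ and $\lambda_n=2^{-n}$ for even $n$, and define $\mu$ with the parities reversed. Then $\theta_n\to1$. However, the identity

$$T_{n+1}x_n=\lambda_nT_{n+1}y+(1-\lambda_n)T_nx_{n-1}$$

shows that $Q_\lambda y=f_0(y)e$. In the same way, $Q_\mu y=f_1(y)e$.

Theorem 4.1 has the following converse.

**Theorem 4.2.** *Let $X$ have a uniformly Gâteaux differentiable norm, and let $\mathcal Q$ be a nonempty, finite or countable family of self-mappings of $C=X$. The following are equivalent.*

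(a) *There is one sequence of nonexpansive mappings $T_n:X\to X$ which has every member of $\mathcal Q$ as a limit map.*

(b) *Every member of $\mathcal Q$ is firmly nonexpansive, and any two members can be named $Q,Q'$ so that $Q'=Q(\theta I+(1-\theta)Q')$ for some $\theta\in[0,1]$.*

*Proof.* Lemma 2.4 and Theorem 4.1 show that (a) implies (b). Assume (b).

**Step 1.** *We order the family.*

To $Q\in\mathcal Q$ attach the accretive operator $B=\{(Qy,y-Qy):y\in X\}$. Then $Q=(I+B)^{-1}$, and all resolvents of $B$ are defined on $X$. Let $B'$ be attached to $Q'$. If the identity in (b) holds with $\theta>0$, then $Q'=(I+\theta^{-1}B)^{-1}$, so $B'=\theta^{-1}B$. If it holds with $\theta=0$, then $\operatorname{dom}B'\subset B^{-1}0$.

Choose one operator from each class of positively proportional ones, and call the chosen operators $B_1,B_2,\dots$. Write $j\preceq i$ if $j=i$ or $\operatorname{dom}B_i\subset B_j^{-1}0$. This relation is total. It is transitive because $B_j^{-1}0\subset\operatorname{dom}B_j$. Break ties by index and embed the resulting countable linear order in $(0,1)$. We obtain distinct numbers $s_j\in(0,1)$ such that

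$$s_j<s_i\quad\Longrightarrow\quad\operatorname{dom}B_i\subset B_j^{-1}0.\tag{18}$$

**Step 2.** *We define the mappings and the parameters.*

By (5), $b_j=\sup_{0<r\le1}\|(I+rB_j)^{-1}0\|$ is finite. Let $d_j$ be the minimum of $1$ and the numbers $|s_j-s_l|$ with $l<j$. Put

$$c_j=\frac{2^{-j}d_j}{(1+b_j)^2},\qquad w_{j,n}=c_jn^{-s_j},\qquad\varepsilon_n=\frac1{\log(n+2)},\qquad W_{j,n}=(I+\varepsilon_nB_j)^{-1}.$$

Since $\|W_{j,n}u\|\le\|u\|+b_j$, the convex combination

$$T_n=\Big(1-\sum_jw_{j,n}\Big)I+\sum_jw_{j,n}W_{j,n}$$

is well defined and nonexpansive. By dominated convergence, $T_n\to I$ uniformly on bounded sets.

Fix $i$ and put $\lambda_n=w_{i,n}\varepsilon_n$. This sequence is admissible. Moreover,

$$\sum_{j:\,s_j>s_i}w_{j,n}(1+b_j)^2=o(\lambda_n).\tag{19}$$

Indeed, the $j$th term divided by $\lambda_n$ equals $c_i^{-1}2^{-j}d_j\,n^{-(s_j-s_i)}\log(n+2)$, which tends to $0$. For $j>i$ it is at most $3c_i^{-1}2^{-j}$, because $n^{-\delta}\log(n+2)\le3/\delta$ for $0<\delta<1$. Dominated convergence gives (19).

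**Step 3.** *With these parameters, $Q_\lambda=(I+B_i)^{-1}$.*

Let $y\in X$, $z=(I+B_i)^{-1}y$ and $v=y-z$. Then $W_{i,n}(z+\varepsilon_nv)=z$. By (18), $W_{j,n}z=z$ whenever $s_j<s_i$. With (19), this gives $\|T_nz-z\|=O(\lambda_n)$. Hence $\{x_n\}$ is bounded, and therefore $x_n-x_{n-1}\to0$.

Put $a_n=\frac12\|x_n-z\|^2$. By convexity, (19) and (3),

$$\begin{aligned}\tfrac12\|T_nx_{n-1}-z\|^2&\le(1-w_{i,n})a_{n-1}+\tfrac12w_{i,n}\|x_{n-1}-z-\varepsilon_nv\|^2+o(\lambda_n)\\&\le a_{n-1}-\lambda_n\langle v,J(x_{n-1}-z-\varepsilon_nv)\rangle+o(\lambda_n).\end{aligned}$$

Again by (3),

$$a_n\le\tfrac12(1-\lambda_n)\|T_nx_{n-1}-z\|^2+\lambda_n\langle v,J(x_n-z)\rangle.$$

By (UG), the two pairings differ by $o(1)$. Thus $a_n\le(1-\lambda_n)a_{n-1}+o(\lambda_n)$, and Lemma 2.2 gives $x_n\to z$.

**Step 4.** *Every member of $\mathcal Q$ is a limit map.*

By Step 3 and Lemma 2.4(i), $B_i\subset A_\lambda$. For $r>0$ and $\mu_n=\lambda_n/(r+\lambda_n)$, Lemma 2.4 gives $Q_\mu=(I+rB_i)^{-1}$. Every member of $\mathcal Q$ has this form for some $i$ and $r$. ∎

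**Remark 4.2.** Let $X$ be smooth. A single firmly nonexpansive mapping $Q=(I+B)^{-1}$ of $X$ into itself can be realized with any prescribed admissible $\lambda$. Take $T_1=Q$ and $T_{n+1}=(I+\lambda_nB)^{-1}$. The points $Qy+\lambda_n(y-Qy)$ satisfy (1) exactly for $n\ge2$, so $Q_\lambda=Q$. Here $Fix(T_n)=Fix(Q)$ and $T_n(X)=Q(X)$.

Now let $C=X$ and let $V_1,\dots,V_N$ be given. Under (2), every strong limit of (1) lies in $K$, and every limit map fixes $F$. Hence the limit maps of the sequences satisfying (2) and $F\ne\emptyset$ are exactly the firmly nonexpansive mappings of $X$ into $K$ which have a fixed point. For $C=X$, this is the full list of limit maps that can occur in Theorem 1.1 once the assumption $Py\in F$ is removed.
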